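# Interactive fixed effects and factor-structured treatment effects: Which designs escape the bad-control problem?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cardoso, Ferman and Fernandes (2026) show that, under common treatment timing, the interactive fixed effects (IFE) estimator absorbs factor-structured treatment effects as a bad control. We determine how far this failure extends across treatment designs. We take the loadings and factors in the effects to be bounded and weakly dependent, with constant first two moments, and let an uncapped information criterion select the number of factors. The IFE estimator then recovers the average treatment effect on the treated (ATT) for every such pattern if and only if the singular values of the treatment matrix obey a scaling condition, which we call spectral index two. If the index is $p\in(0,2)$, the estimator approaches the constants closest to the effects in Schatten $p$-norm, and it can be negative when every effect is positive. Gradual staggered adoption has index one. In that design the limit can equal the bad-control value of common timing exactly. The asymptotic bias is at most $1/\sqrt3$ standard deviations of the effects, and this constant is sharp.

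## 1 Introduction

Applied researchers who doubt parallel trends often add latent factors to their panel regressions, as in the IFE estimator of Bai (2009). What this regression estimates when treatment effects vary has been studied only recently, and the two available answers point in opposite directions.

Cardoso, Ferman and Fernandes (2026), henceforth CFF, consider a treatment that reaches all treated units on the same date. If the effects equal a constant $\gamma$ plus a factor component, the estimated factors absorb that component and the estimator converges to $\gamma$ instead of the ATT. Juodis and Weidner (2026) consider a regressor with non-negligible idiosyncratic variation and let the number of factors grow, as in Freeman and Weidner (2023). They obtain a convex average of the effects.

Many designs lie between these cases. Under gradual staggered adoption, the treatment matrix has growing rank, so the extended factor representation behind CFF's result has no finite dimension. The treatment also has no idiosyncratic variation, and Juodis and Weidner note that their conditions exclude canonical staggered designs. One might hope that the bad-control problem is peculiar to treatment matrices of low rank.

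We show that it is not, and we find the exact set of designs that avoid it. We work with a benign form of heterogeneity, in which loadings and factors are bounded and weakly dependent, and have the same means and variances for all units and periods. Expected gains are thus unrelated to treatment timing. An information criterion without an upper bound chooses the number of estimated factors. We obtain three results.

First, the estimator is consistent for every such pattern if and only if the design has *spectral index* two. The index measures how the penalized cost of fitting the treatment matrix with factors responds to rescaling that matrix. It depends only on the design and the penalty.

Second, at any index $p\in(0,2]$, the estimator asymptotically minimizes the sum of the $p$th powers of the singular values of a small matrix of treatment-effect moments. The solution is the ATT at $p=2$, and the formal case $p=0$ gives CFF's $\gamma$. For every $p\in(0,2)$, a single heterogeneity factor can reverse the sign.

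Third, gradual staggered adoption has index one. With one heterogeneity factor, the limit is the ATT soft-thresholded toward $\gamma$. It equals $\gamma$ whenever the product of the absolute coefficients of variation of the loading and the factor is at least one. Staggering does cap the bias at $1/\sqrt3$ standard deviations of the effects, and an example attains the cap. These conclusions also hold for a prescribed number of factors that diverges more slowly than $\sqrt{\min(N,T)}$.

This failure is distinct from the negative weighting of two-way fixed effects (TWFE) in staggered designs (de Chaisemartin and D'Haultfœuille, 2020; Goodman-Bacon, 2021). In our staggered setting, TWFE is consistent whenever parallel trends hold. Although the nuclear norm governs the staggered limit, we impose no nuclear-norm penalty of the kind in Athey et al. (2021). The norm comes from the design.

Some of our tools are borrowed. Controlling the errors through their operator norm is standard (Bunea, She and Wegkamp, 2011; Moon and Weidner, 2015). The singular-value asymptotics that we need for staggered adoption are classical for vibrating strings and integral operators (Kac and Krein, 1974; Birman and Solomyak, 1977), and we include a short proof. The main new step is Lemma A.2, which separates the design from the heterogeneity for an arbitrary binary treatment matrix.

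Section 2 describes the setting. Section 3 gives the results, first for general designs and then for staggered adoption. Section 4 presents examples, and Section 5 concludes. The appendices contain the proofs.

## 2 Setting

We observe units $i=1,\dots,N$ in periods $t=1,\dots,T$, with treatment indicators $d_{i,t}\in\{0,1\}$. Potential outcomes and treatment effects are

$$y_{i,t}(0)=\lambda_{0,i}'F_{0,t}+e_{i,t},\qquad y_{i,t}(1)=y_{i,t}(0)+\alpha_{i,t},\qquad \alpha_{i,t}=\gamma+\lambda_{\alpha,i}'F_{\alpha,t}.\tag{1}$$

This is CFF's model, except that $d_{i,t}$ may follow any pattern. The target is the ATT, $\bar\alpha=n_1^{-1}\sum_{i,t}d_{i,t}\alpha_{i,t}$, where $n_1=\sum_{i,t}d_{i,t}$.

Let $Y$, $D$, $L$ and $E$ be the $N\times T$ matrices with entries $y_{i,t}$, $d_{i,t}$, $\lambda_{0,i}'F_{0,t}$ and $e_{i,t}$. For a matrix $M$, we write $s_1(M)\ge s_2(M)\ge\dots$ for the singular values, $\|M\|$ for the Frobenius norm and $\|M\|_{op}=s_1(M)$. The trace inner product is $\langle\cdot,\cdot\rangle$, and $C$ is a generic constant. Limits are along a sequence of panels with $N,T\to\infty$.

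**Assumption 1 (Sampling).** *We observe $D$ and $y_{i,t}=y_{i,t}(d_{i,t})$. The matrices $D$ and $L$ are deterministic, and $\operatorname{rank}L\le k_0$ for a fixed $k_0$.*

**Assumption 2 (Idiosyncratic errors).** *The matrix $E$ is independent of $\{\lambda_{\alpha,i},F_{\alpha,t}\}$. It satisfies $\|E\|_{op}=O_p(\sqrt{N+T})$ and $\mathbb E\langle W,E\rangle^2\le C\|W\|^2$ for every deterministic $W$.*

The factors in $L$ may have any strength and any relation to the design. Assumption 2 holds for independent mean-zero errors with bounded fourth moments, since then $\mathbb E\|E\|_{op}\le C\sqrt{N+T}$ (Latała, 2005).

**Assumption 3 (Heterogeneity).** *For fixed $\gamma,\mu_\lambda,\mu_F,A_\lambda,A_F$, we have $\lambda_{\alpha,i}=\mu_\lambda+A_\lambda\xi_i$ and $F_{\alpha,t}=\mu_F+A_F\zeta_t$. The vectors $x_i=(1,\xi_i')'$ and $z_t=(1,\zeta_t')'$ satisfy the following conditions.*

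*(i) They are uniformly bounded, with $\mathbb E\,x_ix_i'=I$ and $\mathbb E\,z_tz_t'=I$.*

*(ii) The sequences $\{x_i\}$ and $\{z_t\}$ are independent of each other.*

*(iii) For a summable sequence $\rho_h$, the covariance between any entry of $x_ix_i'$ and any entry of $x_jx_j'$ is at most $\rho_{|i-j|}$ in absolute value. The same holds for $\{z_t\}$.*

Bounded iid loadings and independent bounded iid factors qualify. Condition (iii) also allows serially dependent factors.

Under Assumption 3, every $\alpha_{i,t}$ has mean $\alpha_*=\gamma+\mu_\lambda'\mu_F$ and a common variance $\sigma_\alpha^2$. For any number $a$,

$$\alpha_{i,t}-a=x_i'B(a)z_t,\qquad B(a)=\begin{pmatrix}\alpha_*-a&\mu_\lambda'A_F\\ A_\lambda'\mu_F&A_\lambda'A_F\end{pmatrix},\qquad \|B(a)\|^2=(a-\alpha_*)^2+\sigma_\alpha^2.\tag{2}$$

By *one heterogeneity factor* we mean that $A_\lambda=\sigma_\lambda$ and $A_F=\sigma_F$ are positive scalars. In that case $B(a)$ is $2\times2$ and

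$$\det B(a)=\sigma_\lambda\sigma_F(\gamma-a).\tag{3}$$

## 3 The IFE estimator across designs

The IFE estimator with $R$ factors, $\hat\alpha_R$, minimizes

$$\mathrm{SSE}_R(a)=\min_{\operatorname{rank}\Gamma\le R}\|Y-aD-\Gamma\|^2$$

over $a\in\mathbb R$. We write $\hat\alpha$ for the IFE estimator whose number of factors minimizes $\min_a\mathrm{SSE}_R(a)+\eta R$ over all $R\ge0$, where $\eta=\eta_{NT}$ is a deterministic penalty. By the Eckart–Young theorem, $\hat\alpha$ minimizes $\Phi(Y-aD)$, where

$$\Phi(M)=\Phi_\eta(M)=\min_\Gamma\big\{\|M-\Gamma\|^2+\eta\operatorname{rank}\Gamma\big\}=\sum_j\min\{s_j^2(M),\eta\}.\tag{4}$$

Any measurable choice of minimizer is allowed. We set an estimator to $\infty$ if no minimizer exists.

**Assumption 4 (Penalty).** *$\eta/(N+T)\to\infty$ and $\eta/n_1\to0$.*

When a non-negligible share of the cells is treated, these are the two rate conditions of Bai and Ng (2002). Assumptions 3 and 4 imply that $\bar\alpha\xrightarrow{p}\alpha_*$ (see Appendix A).

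### 3.1 General designs

**Definition (Spectral index).** *Given the penalty, the design has index $p$ if $\Phi(cD)/\Phi(D)\to c^p$ for every $c>0$.*

A singular component of $D$ that stays in the residual contributes a cost proportional to $c^2$. A component that a factor absorbs costs $\eta$ regardless of $c$. The index records the balance between the two. For $p\in(0,2]$, define

$$V_p(a)=\sum_k s_k^p\big(B(a)\big),\qquad \mathcal A_p=\operatorname*{argmin}_{a\in\mathbb R}V_p(a).$$

The function $V_p^{1/p}$ is the Schatten $p$-norm of $B(a)$, a quasi-norm if $p<1$. The set $\mathcal A_p$ is nonempty and compact, because $V_p$ is continuous and $V_p(a)\ge|a-\alpha_*|^p$.

**Proposition 1 (Estimand).** *Let Assumptions 1 to 4 hold, and let the design have index $p\in(0,2]$.*

*(a) $\operatorname{dist}(\hat\alpha,\mathcal A_p)\xrightarrow{p}0$.*

*(b) If $p<2$ and $R=R_{NT}$ is deterministic with $R\eta/\Phi(D)\to\kappa\in(0,\infty)$, then also $\operatorname{dist}(\hat\alpha_R,\mathcal A_p)\xrightarrow{p}0$.*

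The reason is that the matrix with entries $d_{i,t}(\alpha_{i,t}-a)$ has, for the purposes of (4), the singular values of the Kronecker product $D\otimes B(a)$. Each singular value $s$ of $B(a)$ therefore generates a copy $sD$ of the design, at a cost proportional to $s^p$. If $p<2$, this cost is strictly concave in $s^2$. Least squares then gains from concentrating $B(a)$ in few directions, even at the expense of moving $a$ away from the mean effect.

The next result does not presume that an index exists.

**Proposition 2 (Designs without bad controls).** *Fix any sequence of designs and penalties satisfying Assumption 4. The following statements are equivalent.*

*(a) The design has index two.*

*(b) $\hat\alpha-\bar\alpha\xrightarrow{p}0$ under every process satisfying Assumptions 1 to 3.*

*(c) $\hat\alpha-\bar\alpha\xrightarrow{p}0$ whenever, in addition, $L=0$, the errors are iid standard normal, and there is one heterogeneity factor whose loadings and factor are iid with two-point distributions.*

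No condition on the design weaker than index two can therefore guarantee consistency, even if there is no confounding at all. At positive indices below two, the failure is pervasive and can be severe.

**Proposition 3 (Bias and sign reversal).** *Let $p\in(0,2)$, and suppose there is one heterogeneity factor.*

*(a) The set $\mathcal A_p$ lies in the closed interval between $\gamma$ and $\alpha_*$. It contains $\alpha_*$ only if $\gamma=\alpha_*$.*

*(b) There are iid two-point loadings and factors, with distributions depending only on $p$, such that $\alpha_{i,t}\ge1/2$ for all $(i,t)$ and $\mathcal A_p\subset[-1/2,-1/4]$.*

By part (a), the one-factor patterns that cause bias under common timing, namely those with $\gamma\ne\alpha_*$, cause bias at every index in $(0,2)$. Appendix B constructs a binary design and a penalty for each such index.

**Remark 1 (Randomized designs).** Suppose that $D=\Pi+\tilde D$, where $\Pi$ has bounded rank, $\|\tilde D\|_{op}^2=o(\eta)$ and $\|\tilde D\|^2/\eta\to\infty$. The leading example is independent assignment across cells with a low-rank matrix $\Pi$ of probabilities bounded away from zero and one. Then $\Phi(cD)=c^2\|\tilde D\|^2+O(\eta)$, so the index is two. This condition allows $\|\tilde D\|^2=o(NT)$, which Juodis and Weidner (2026) exclude. On the other hand, they allow more general heterogeneity than we do.

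**Remark 2 (Few adoption dates).** Under common timing, $\Phi(cD)=\eta$ for large $N$ and $T$, so the index is zero. The natural $V_0(a)$ is the rank of $B(a)$. If $A_\lambda$ and $A_F$ are invertible, its minimizer is $\gamma$, which is CFF's limit. Proposition 1 does not cover this endpoint, but Proposition 2 does. It also covers any bounded number of adoption dates, since $\eta\le\Phi(cD)\le\eta\operatorname{rank}D$ then rules out index two.

### 3.2 Staggered adoption

Let $G_{NT}(u)$ be the share of units that are treated in period $\lceil uT\rceil$, for $u\in(0,1]$.

**Assumption 5 (Gradual adoption).** *Treatment is irreversible. There is a nondecreasing $G:[0,1]\to[0,1]$ with $\int_0^1|G_{NT}-G|=O(\min(N,T)^{-1/2})$. The unit interval splits into finitely many subintervals, inside each of which $G$ has a uniformly continuous derivative, and $\int_0^1\sqrt{G'}>0$.*

This allows an initial stretch without treatment, never-treated units and finitely many large cohorts. It requires that a positive share of the units adopt at dates spread over a positive share of the periods.

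**Proposition 4 (Staggered adoption).** *Let Assumptions 1 to 3 and 5 hold.*

*(a) The design has index one for every penalty satisfying Assumption 4. The set $\mathcal A_1$ is a single point $\alpha_\dagger$, and $\hat\alpha\xrightarrow{p}\alpha_\dagger$ for every such penalty. Moreover, $\hat\alpha_R\xrightarrow{p}\alpha_\dagger$ for every deterministic $R\to\infty$ with $R^2/\min(N,T)\to0$.*

*(b) With one heterogeneity factor,*

$$\alpha_\dagger=\gamma+\operatorname{sign}(\mu_\lambda\mu_F)\max\{|\mu_\lambda\mu_F|-\sigma_\lambda\sigma_F,\,0\}.$$

*In particular, $\alpha_\dagger=\gamma$ if and only if $\sigma_\lambda\sigma_F\ge|\mu_\lambda\mu_F|$.*

*(c) With any number of heterogeneity factors, $|\alpha_\dagger-\alpha_*|\le\sigma_\alpha/\sqrt3$. Equality holds if there is one factor and the loadings and factor are iid Bernoulli$(1/2)$.*

The limit depends neither on the adoption curve nor on $L$. Within the stated range, adding factors does not change it. Part (c) describes what staggering does achieve. Under common timing no such bound exists: with $\sigma_\lambda=\sigma_F=1$ and $\mu_\lambda=\mu_F=\mu$, we have $\alpha_*-\gamma=\mu^2$ but $\sigma_\alpha=\sqrt{1+2\mu^2}$.

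**Remark 3 (Comparison with TWFE).** Suppose that $L$ is additive, and let $\ddot D$ be the two-way demeaned design. Then $\|\ddot D\|^2\ge s_3^2(D)$, which is of order $NT$ because the limiting kernel in Appendix B has infinite rank. Up to an $o_p(1)$ term, TWFE averages the $\alpha_{i,t}$ with deterministic weights that are $O(1/NT)$ and sum to one. By (A.1) below, it converges to $\alpha_*$. Replacing additive effects with many interactive effects can thus turn a consistent estimator into one with the wrong sign.

**Remark 4 (Invariant factor structures).** CFF point out that effects varying only across units, or only over time, create collinearity under common timing. Under Assumptions 3 and 5 they are harmless. If $\alpha_{i,t}=\gamma+\phi_i+\nu_t$, then $B(a)$ can be taken $2\times2$ with a zero in the lower right corner. Its determinant does not depend on $a$, so $V_1^2=\|B\|^2+2|\det B|$ is minimized at $\alpha_*$.

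## 4 Examples

Table 1 evaluates Proposition 4 for three patterns with one heterogeneity factor. In each row the loadings and the factor are iid with the same distribution. The entries are exact.

**Table 1: Limits of the IFE estimator under gradual staggered adoption**

| Distribution of $\lambda_{\alpha,i}$ and $F_{\alpha,t}$ | $\gamma$ | Values of $\alpha_{i,t}$ | Limit of ATT | Limit of IFE |
|---|---|---|---|---|
| 1 or 3, equally likely | $0$ | $1,\ 3,\ 9$ | $4$ | $3$ |
| 0 or 1, equally likely | $0$ | $0,\ 1$ | $0.25$ | $0$ |
| 6 with probability $1/5$, otherwise 1 | $-0.5$ | $0.5,\ 5.5,\ 35.5$ | $3.5$ | $-0.5$ |

In the first row the heterogeneity is mild, and staggering removes three quarters of the gap between $\gamma$ and the ATT. In the second, a program helps half of the units in half of the periods, and the estimator finds no effect. This row attains the bound in Proposition 4(c). In the third, every unit gains in every period, yet the limit is negative.

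We can also stagger CFF's Monte Carlo design, replacing their normal draws with bounded ones that have the same first two moments. It has $\gamma=1$, $\mu_\lambda=(-1,1)'$, $\mu_F=(1,2)'$ and $A_\lambda=A_F=I_2$, so that $\alpha_*=2$ and

$$B(a)=\begin{pmatrix}2-a&-1&1\\1&1&0\\2&0&1\end{pmatrix}.$$

Minimizing $V_1$ numerically gives $\alpha_\dagger\approx1.17$. About five sixths of the bias under common timing remain.

## 5 Conclusion

The bad-control problem does not require a treatment matrix of low rank. For factor heterogeneity with constant moments and an uncapped information criterion, it is absent exactly in the designs of index two. Gradual staggered adoption is not among them. It limits the bias to $\sigma_\alpha/\sqrt3$, but it can leave the common-timing limit unchanged and reverse the sign of the effect.

Our results concern probability limits in the static specification. They do not give rates of convergence, and they do not describe staggered designs estimated with a small fixed number of factors or with event-time dummies.

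## Appendix A: Proofs

Inequalities are understood to hold for large $N$ and $T$. Write $\varphi=\Phi(D)$. Since $\Phi(M)\ge\min\{\eta,\|M\|^2\}$, Assumption 4 gives $\Phi(cD)\ge\eta$ for each fixed $c>0$. In particular, $\varphi\ge\eta\to\infty$.

We begin with a variance bound. Let $f_i$ be a given entry of $x_ix_i'$ and $g_t$ a given entry of $z_tz_t'$. By Assumption 3,

$$|\operatorname{Cov}(f_ig_t,f_jg_s)|=|\operatorname{Cov}(f_i,f_j)\,\mathbb E g_tg_s+\mathbb Ef_i\,\mathbb Ef_j\operatorname{Cov}(g_t,g_s)|\le C(\rho_{|i-j|}+\rho_{|t-s|}).$$

Hence, for deterministic weights $w_{i,t}$,

$$\operatorname{Var}\Big(\sum_{i,t}w_{i,t}f_ig_t\Big)\le C\sum_i\Big(\sum_t|w_{i,t}|\Big)^2+C\sum_t\Big(\sum_i|w_{i,t}|\Big)^2.\tag{A.1}$$

The entries of $x_i$ are among those of $x_ix_i'$, and likewise for $z_t$. Taking $w_{i,t}=d_{i,t}/n_1$ gives $\operatorname{Var}(\bar\alpha)\le C(N+T)/n_1\to0$. Thus $\bar\alpha\xrightarrow{p}\alpha_*$.

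The next three lemmata collect properties of $\Phi$, separate the design from the heterogeneity, and remove the errors.

**Lemma A.1.**

*(i) $\sqrt\Phi$ is subadditive, and $|\Phi(M+\Gamma)-\Phi(M)|\le\eta\operatorname{rank}\Gamma$.*

*(ii) If $s_j(\tilde M)\le c\,s_j(M)$ for all $j$, then $\Phi(\tilde M)\le\max\{1,c^2\}\Phi(M)$.*

*(iii) If $\operatorname{rank}M\le K$, $0<\theta<1$ and $\|W\|_{op}^2\le\theta^2\eta$, then*

$$\big|\Phi(M+W)-\Phi(M)-\|W\|^2\big|\le\theta\,\Phi(M)+K\|W\|_{op}^2/\theta.$$

*Proof.* Suppose that the minima in (4) for $M_1$ and $M_2$ have residual norms $b_1,b_2$ and ranks $r_1,r_2$. Adding the minimizers gives

$$\Phi(M_1+M_2)\le(b_1+b_2)^2+\eta(r_1+r_2)\le\big(\sqrt{\Phi(M_1)}+\sqrt{\Phi(M_2)}\big)^2.$$

The rest of (i), and (ii), are immediate from (4).

For (iii), take any $\Gamma$ of rank $r$ and let $\ell=\|M-\Gamma\|^2+\eta r$. Then $\|M+W-\Gamma\|^2+\eta r-\|W\|^2=\ell+2\langle M-\Gamma,W\rangle$, and

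$$2|\langle M-\Gamma,W\rangle|\le2\sqrt{K+r}\,\|M-\Gamma\|\,\|W\|_{op}\le\theta\|M-\Gamma\|^2+\frac{(K+r)\|W\|_{op}^2}{\theta}\le\theta\ell+\frac{K\|W\|_{op}^2}{\theta}.$$

Minimizing over $\Gamma$ gives both bounds. ∎

For an $N\times T$ matrix $M$ and a matrix $B$ of the same size as $B(a)$, let $H(M,B)$ have entries $M_{i,t}\,x_i'Bz_t$. If $X_k$ and $Z_l$ are the diagonal matrices holding the $k$th coordinates of the $x_i$ and the $l$th coordinates of the $z_t$, then $H(M,B)=\sum_{k,l}B_{kl}X_kMZ_l$. For bounded $B$, Assumption 3(i) and Lemma A.1 therefore give

$$\|H(M,B)\|_{op}\le C\|M\|_{op},\qquad\operatorname{rank}H(M,B)\le C\operatorname{rank}M,\qquad\Phi(H(M,B))\le C\,\Phi(M).\tag{A.2}$$

**Lemma A.2.** *Under Assumptions 3 and 4, for every $b<\infty$,*

$$\sup_{\|B\|\le b}\Big|\Phi\big(H(D,B)\big)-\sum_k\Phi\big(s_k(B)D\big)\Big|=o_p(\varphi).$$

*Proof.* The sum equals $\Phi(D\otimes B)$. We split $D$ at a well-chosen level and treat the two parts separately.

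*Step 1: choice of the level.* Let $\omega=\eta/(N+T)\to\infty$ and $K(u)=\#\{j:s_j^2(D)>u\}$, so that $\varphi=\int_0^\eta K(u)\,du$. There is a $\tau\in[\omega^{-1/3}\eta,\ \omega^{-1/6}\eta]$ with

$$\tau K(\tau)\le6\varphi/\log\omega=o(\varphi),$$

since otherwise the integral over this interval would exceed $\varphi$. Put $K=K(\tau)$ and write $D=D_1+D_2$, where $D_1=U\Sigma V'$ consists of the first $K$ singular components. Then $\|D_2\|_{op}^2\le\tau$ and $\|D_2\|^2\le\varphi$. Let $H_1=H(D_1,B)$ and $H_2=H(D_2,B)$.

*Step 2: the small components.* The quantity $\|H_2\|^2$ is a quadratic form in $B$ with mean $\|D_2\|^2\|B\|^2$. Its finitely many coefficients are sums as in (A.1), with $w_{i,t}=(D_2)_{i,t}^2$. Each row and column of these weights sums to at most $\tau$, and their total is at most $\varphi$. Every coefficient thus has variance at most $C\tau\varphi=o(\varphi^2)$. Uniformly in $B$,

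$$\|H_2\|^2=\|D_2\|^2\|B\|^2+o_p(\varphi).$$

*Step 3: the large components.* There is nothing to do if $K=0$. Otherwise, let $u_i'$ and $v_t'$ be the rows of $U$ and $V$. Let $P$ and $Q$ have rows $(u_i\otimes x_i)'$ and $(v_t\otimes z_t)'$. Then $H_1=PMQ'$ with $M=\Sigma\otimes B$, and neither $P$ nor $Q$ depends on $B$.

Because $U=DV\Sigma^{-1}$ and $D$ is binary, $\|u_i\|^2\le T/\tau$. Also $P'P-I=\sum_iu_iu_i'\otimes(x_ix_i'-I)$, so

$$\mathbb E\|P'P-I\|^2\le C\sum_{i,j}\rho_{|i-j|}(u_i'u_j)^2\le C\sum_i\|u_i\|^4\le CKT/\tau.$$

In the same way, $\mathbb E\|Q'Q-I\|^2\le CKN/\tau$. Fix $\delta\in(0,1)$, and let $r$ be the total number of eigenvalues of $P'P$ and $Q'Q$ outside $[1-\delta,1+\delta]$. Then

$$\eta\,\mathbb Er\le\frac{C}{\delta^2}\,K\tau\,\frac{\eta(N+T)}{\tau^2}\le\frac{C}{\delta^2}\,\varphi\,\omega^{-1/3}=o(\varphi).$$

Let $\Pi_P$ and $\Pi_Q$ project on the eigenvectors of $P'P$ and $Q'Q$ with eigenvalues inside that interval, and put $M_0=\Pi_PM\Pi_Q$. The matrix $M-M_0$ has rank at most $r$. The singular values of $PM_0Q'$ lie between $1-\delta$ and $1+\delta$ times those of $M_0$. Since $\Phi(M_0)\le\Phi(M)\le C\varphi$, Lemma A.1(i) and (ii) give

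$$|\Phi(H_1)-\Phi(M)|\le C\delta\varphi+2\eta r.$$

As $\delta$ is arbitrary, $\Phi(H_1)=\Phi(\Sigma\otimes B)+o_p(\varphi)$ uniformly in $B$.

*Step 4: combining the parts.* By (A.2), $\operatorname{rank}H_1\le CK$, $\Phi(H_1)\le C\varphi$ and $\|H_2\|_{op}^2\le C\tau=o(\eta)$. For each fixed $\theta\in(0,1)$, Lemma A.1(iii) gives

$$\big|\Phi(H_1+H_2)-\Phi(H_1)-\|H_2\|^2\big|\le C\theta\varphi+CK\tau/\theta.$$

Since $K\tau=o(\varphi)$ and $\theta$ is arbitrary, the left side is $o(\varphi)$. Finally, $\Phi(\Sigma\otimes B)+\|D_2\|^2\|B\|^2=\Phi(D\otimes B)$ once $b^2\tau\le\eta$. ∎

Let $S(a)=L+H(D,B(a))=S(0)-aD$, so that $Y-aD=S(a)+E$. By (A.2), $\Phi(S(a))\le C\varphi$ for $a$ in any bounded set. Subadditivity then gives, for all real $a$,

$$\Phi(aD)\le2\Phi(S(a))+C\varphi.\tag{A.3}$$

**Lemma A.3.** *Under Assumptions 1 to 4, there is an $\epsilon=o_p(1)$ such that, on the event $\epsilon<1$,*

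$$\big|\Phi(Y-aD)-\|E\|^2-\Phi(S(a))\big|\le\epsilon\,\{\Phi(S(a))+\varphi\}\quad\text{for all }a\in\mathbb R.$$

*Proof.* Let $\Gamma_0$ attain the minimum in $\Phi(S(0))$, and put $W_0=S(0)-\Gamma_0$. This matrix is independent of $E$ and has $\|W_0\|^2\le C\varphi$. Hence $\langle W_0,E\rangle=O_p(\sqrt\varphi)=o_p(\varphi)$.

Let $D^{(k)}$ be $D$ without its first $k$ singular components. Let $\chi$ be the maximum of $|\langle D^{(k)},E\rangle|/\|D^{(k)}\|$ over $0\le k<\operatorname{rank}D$. Bounding the maximum of the squares by their sum gives $\mathbb E\chi^2\le C\min(N,T)$.

Take any $a$ and any $\Gamma$, and let $\ell=\|S(a)-\Gamma\|^2+\eta\operatorname{rank}\Gamma$. Choose $k$ with $\Phi(aD)=\|aD^{(k)}\|^2+\eta k$. Then

$$S(a)-\Gamma=W_0-aD^{(k)}+\Delta,\qquad\Delta=\Gamma_0-\Gamma-a(D-D^{(k)}).$$

Put $\Omega=\ell+\Phi(S(0))+\Phi(aD)$. The first identity gives $\|\Delta\|^2\le3\Omega$, and the second gives $\operatorname{rank}\Delta\le\Omega/\eta$. Therefore

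$$|\langle S(a)-\Gamma,E\rangle|\le|\langle W_0,E\rangle|+\chi\sqrt\Omega+\sqrt3\,\Omega\,\|E\|_{op}/\sqrt\eta.$$

By (A.3) and $\Phi(S(a))\le\ell$, we have $\Omega\le C(\ell+\varphi)$. Also $\sqrt{\Omega\eta}\le\Omega+\varphi$. Hence $2|\langle S(a)-\Gamma,E\rangle|\le\epsilon(\ell+\varphi)$, where

$$\epsilon=C\big\{|\langle W_0,E\rangle|/\varphi+(\chi+\|E\|_{op})/\sqrt\eta\big\}=o_p(1)$$

depends on neither $a$ nor $\Gamma$. Since $\|Y-aD-\Gamma\|^2+\eta\operatorname{rank}\Gamma-\|E\|^2=\ell+2\langle S(a)-\Gamma,E\rangle$, minimizing over $\Gamma$ proves the claim. ∎

Define

$$J(a)=\frac{\Phi(Y-aD)-\|E\|^2}{\varphi},\qquad\psi_{NT}(x)=\frac{\Phi(\sqrt x\,D)}{\varphi},\qquad V_{NT}(a)=\sum_k\psi_{NT}\big(s_k^2(B(a))\big).$$

The estimator $\hat\alpha$ minimizes $J$. The function $\psi_{NT}$ is concave and nondecreasing on $[0,\infty)$, with $\psi_{NT}(0)=0$ and $\psi_{NT}(1)=1$. Lemmata A.1 to A.3 give, for every $A<\infty$,

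$$\sup_{|a|\le A}|J(a)-V_{NT}(a)|\le(\eta/\varphi)\operatorname{rank}L+o_p(1).\tag{A.4}$$

Lemma A.3 and (A.3) give, with probability tending to one,

$$J(a)\ge\psi_{NT}(a^2)/4-C\quad\text{for all }a\in\mathbb R.\tag{A.5}$$

**Proof of Proposition 1.** (a) For every $c>0$, we have $\eta/\varphi\le\Phi(cD)/\varphi\to c^p$. Hence $\eta/\varphi\to0$. The monotone functions $\psi_{NT}$ converge to the continuous function $x^{p/2}$, so they converge uniformly on bounded sets. By (A.4), $J\to V_p$ in probability, uniformly on bounded sets.

By (A.5), $\inf_{|a|\ge A}J(a)\ge A^p/4-C-o_p(1)$. For large $A$, this bound exceeds $\min V_p+1$. With probability tending to one, a minimizer therefore exists and every minimizer lies in $[-A,A]$. Outside any neighborhood of $\mathcal A_p$, the function $V_p$ is bounded away from its minimum. The claim follows.

(b) We have $\Phi_u(M)-uR\le\sum_{j>R}s_j^2(M)$ for all $u\ge0$, with equality at $u=s_R^2(M)$. Thus

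$$\frac{\mathrm{SSE}_R(a)-\|E\|^2}{\varphi}=\sup_{c>0}h_{NT}(a,c),\qquad h_{NT}(a,c)=\frac{\Phi_{c\eta}(Y-aD)-\|E\|^2-cR\eta}{\varphi}.$$

The penalty $c\eta$ satisfies Assumption 4. Because $\Phi_{c\eta}(M)=c\,\Phi_\eta(M/\sqrt c)$, the design has index $p$ for this penalty too, and $\Phi_{c\eta}(D)/\varphi\to c^{1-p/2}$. By the proof of (a), for each $c$ and uniformly over $|a|\le A$,

$$h_{NT}(a,c)\xrightarrow{p}h(a,c)=c^{1-p/2}V_p(a)-\kappa c.$$

We can pass to the supremum over $c$ by considering three ranges.

- The function $h_{NT}(a,c)+cR\eta/\varphi$ is nondecreasing in $c$. Convergence is therefore also uniform over any interval $[c_0,c_1]\subset(0,\infty)$.
- For $c\le c_0$, the same monotonicity gives $h_{NT}(a,c)\le h_{NT}(a,c_0)+c_0R\eta/\varphi$. We may take $c_0$ arbitrarily small.
- Choose $c_1$ so that $h(a,c_1)<h(a,c_1/2)-1$ for all $|a|\le A$. Since $h_{NT}(a,\cdot)$ is concave, with probability tending to one it decreases beyond $c_1$ for all these $a$.

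It follows that $\sup_ch_{NT}(a,c)$ converges in probability, uniformly on bounded sets, to $\sup_ch(a,c)$. The latter is a positive multiple of $V_p(a)^{2/p}$. Large values of $|a|$ are excluded as in (a), because $\sup_ch_{NT}(a,c)\ge J(a)-R\eta/\varphi$. ∎

**Proof of Proposition 2.** By (2), $\mathcal A_2=\{\alpha_*\}$, so Proposition 1 shows that (a) implies (b). Statement (c) is a special case of (b).

Suppose that (a) fails. We have $0\le\psi_{NT}(x)\le\max\{1,x\}$. By Helly's selection theorem, along some subsequence $\psi_{NT}$ converges pointwise to a function $\psi$ other than the identity. This limit is concave and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1$. It is continuous on $(0,\infty)$, where convergence is locally uniform. Let $V(a)=\sum_k\psi(s_k^2(B(a)))$.

Take $L=0$, standard normal errors, and independent random signs for $\xi_i$ and $\zeta_t$. We choose the remaining parameters so that $B(\alpha_*)$ is nonsingular and $V(a_0)<V(\alpha_*)$ for some $a_0$.

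*Case 1: $\psi$ is not affine on $(0,\infty)$.* There are $b_1>b_2>0$ such that $\psi$ is differentiable at $b_1^2$ and $b_2^2$, with $\psi'(b_1^2)<\psi'(b_2^2)$. Set $\sigma_\lambda=\sigma_F=\sqrt{b_1-b_2}$ and $\mu_\lambda=\mu_F=\sqrt{b_1b_2/(b_1-b_2)}$. Then

$$B(\alpha_*-y)=\begin{pmatrix}y&\sqrt{b_1b_2}\\\sqrt{b_1b_2}&b_1-b_2\end{pmatrix}.$$

At $y=0$, the eigenvalues are $b_1$ and $-b_2$. Their derivatives in $y$ are $b_2/(b_1+b_2)$ and $b_1/(b_1+b_2)$. Hence

$$\frac{d}{dy}V(\alpha_*-y)\Big|_{y=0}=\frac{2b_1b_2}{b_1+b_2}\big\{\psi'(b_1^2)-\psi'(b_2^2)\big\}<0,$$

and a suitable $a_0$ exists.

*Case 2: $\psi$ is affine on $(0,\infty)$.* Then $\psi(x)=\beta+(1-\beta)x$ for $x>0$, with $\beta\in(0,1]$. Set $\sigma_\lambda=\sigma_F=1$ and $\mu_\lambda=\mu_F=\mu$, where $0<\mu^4<\beta$. By (3), $B(\gamma)$ has rank one and $B(\alpha_*)$ has rank two. By (2),

$$V(\gamma)=\beta+(1-\beta)(\mu^4+\sigma_\alpha^2)<2\beta+(1-\beta)\sigma_\alpha^2=V(\alpha_*).$$

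We take $a_0=\gamma$.

In both cases, there is a closed neighborhood of $\alpha_*$ on which $B(a)$ is nonsingular and $\min V>V(a_0)$. Along the subsequence, $V_{NT}\to V$ uniformly on this neighborhood and at $a_0$. Since $L=0$, (A.4) shows that the probability that $\hat\alpha$ lies in the neighborhood tends to zero. As $\bar\alpha\xrightarrow{p}\alpha_*$, statement (c) fails. ∎

**Proof of Proposition 3.** (a) For $0<p<2$, a change of variables gives $s^p=c_p\int_0^\infty\log(1+s^2/u)\,u^{p/2-1}du$, with $c_p\in(0,\infty)$. Adding over the two singular values,

$$V_p(a)=c_p\int_0^\infty\log\Big(1+\frac{\|B(a)\|^2}{u}+\frac{(\det B(a))^2}{u^2}\Big)u^{p/2-1}\,du.$$

By (2) and (3), both $\|B(a)\|^2$ and $(\det B(a))^2$ strictly increase as $a$ moves away from the interval between $\gamma$ and $\alpha_*$. All minimizers therefore lie in that interval.

If $\gamma\ne\alpha_*$, the determinant is bounded away from zero near $\alpha_*$, and we may differentiate under the integral. At $\alpha_*$, the derivative of $\|B\|^2$ is zero and that of $(\det B)^2$ is not. Hence $V_p'(\alpha_*)\ne0$.

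(b) Let $\gamma=-1/2$. Let the loadings and the factor equal $1+1/q$ with probability $q$, and $1$ otherwise. They have mean $2$ and variance $\sigma^2=(1-q)/q$, and every effect is at least $1/2$. By (a), it suffices to consider $a=\gamma+y$ with $y\in[0,4]$.

Put $m=4+\sigma^2$. The singular values of $B(\gamma+y)$ satisfy

$$s_1^2+s_2^2=m^2-8y+y^2,\qquad s_1s_2=\sigma^2y,\qquad s_1\ge\sigma^2.$$

Thus $s_2\le4$ and $s_1^2=m^2+O(1)$ as $q\to0$. It follows that $s_1^p-m^p=O(m^{p-2})\to0$ and $s_2\to y$, uniformly in $y$. Hence $V_p(\gamma+y)-m^p\to y^p$ uniformly on $[0,4]$. For small enough $q$, every minimizer has $y\le1/4$. ∎

**Proof of Proposition 4.** (a) Lemma B.2 gives $\Phi(cD)\sim2c\,\kappa_G\sqrt{NT\eta}$ for a constant $\kappa_G>0$, so the index is one.

For a prescribed $R$, take $\eta=NT/R^2$. Since $n_1/(NT)\to\int G>0$, the conditions on $R$ imply Assumption 4. Moreover, $R\eta/\Phi(D)\to1/(2\kappa_G)$. Both limits now follow from Proposition 1, once we show that the minimizer of $V_1$ is unique.

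We use the following description of the subgradients of the nuclear norm $\|M\|_*=\sum_ks_k(M)$ (Watson, 1992). They are the matrices $W$ with $\|W\|_{op}\le1$ and $\langle W,M\rangle=\|M\|_*$. For any such $W$, there are singular value decompositions

$$M=\sum_ks_ku_kv_k',\qquad W=\sum_kc_ku_kv_k',\qquad c_k\in[0,1],\quad c_k=1\text{ if }s_k>0.\tag{A.6}$$

In particular, $W'M$ is symmetric and $WW'M=M$.

Let $a_1$ minimize the convex function $V_1$. Only the $(1,1)$ entry of $B(a)$ depends on $a$, so there is a subgradient $W$ at $B(a_1)$ with $W_{11}=0$.

Suppose that $a_2\ne a_1$ is also a minimizer. Then $\langle W,B(a_2)\rangle=\langle W,B(a_1)\rangle=\|B(a_2)\|_*$, so $W$ is a subgradient at $B(a_2)$ as well. The difference $B(a_1)-B(a_2)$ is a nonzero multiple of $\iota\tilde\iota'$, where $\iota$ and $\tilde\iota$ are first coordinate vectors. Hence $W'\iota\tilde\iota'$ is symmetric and $WW'\iota=\iota$. The first property forces $W'\iota=W_{11}\tilde\iota=0$, which contradicts the second.

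(b) For a $2\times2$ matrix, (2) and (3) give

$$V_1(a)^2=\|B(a)\|^2+2|\det B(a)|=(a-\alpha_*)^2+2\sigma_\lambda\sigma_F|a-\gamma|+\sigma_\alpha^2.$$

Since $\alpha_*-\gamma=\mu_\lambda\mu_F$, the minimizer is the stated soft-thresholding rule.

(c) Let $M=B(\alpha_\dagger)$, and let $W$ be as in (a). By (A.6), $\|M-\tfrac12s_1(M)W\|_{op}\le\tfrac12s_1(M)$. The $(1,1)$ entry of the matrix on the left is $\alpha_*-\alpha_\dagger$. Therefore

$$4(\alpha_*-\alpha_\dagger)^2\le s_1^2(M)\le\|M\|^2=(\alpha_*-\alpha_\dagger)^2+\sigma_\alpha^2,$$

which is the bound. In the Bernoulli example, $\mu_\lambda=\mu_F=\sigma_\lambda=\sigma_F=1/2$. Part (b) gives $\alpha_*-\alpha_\dagger=1/4$, while $\sigma_\alpha=\sqrt3/4$. ∎

## Appendix B: Computing the spectral index

Represent $D$ by the step function $\mathsf D_{NT}$ on the unit square that equals $d_{i,t}$ on the $(i,t)$th cell of the $N\times T$ grid. As an integral operator, it has singular values $s_j(D)/\sqrt{NT}$. For a square-integrable kernel $\mathsf D$, let $\mathcal N(s)$ count its singular values above $s$. Put $\varepsilon=\eta/(NT)$.

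**Lemma B.1.** *Suppose that $\mathcal N(s)\sim\kappa s^{-p}$ as $s\to0$, with $\kappa>0$ and $0<p<2$. If $\varepsilon\to0$ and $\|\mathsf D_{NT}-\mathsf D\|_{L^2}^2=o(\varepsilon^{1-p/2})$, then for every $c>0$,*

$$\Phi(cD)\sim\frac{2\kappa}{2-p}\,c^p\,NT\,\varepsilon^{1-p/2}.$$

*Proof.* Definition (4) and Lemma A.1(i) apply without change to Hilbert–Schmidt operators. We have $\Phi_\eta(cD)=NT\,\Phi_\varepsilon(c\mathsf D_{NT})$ and

$$\big|\sqrt{\Phi_\varepsilon(c\mathsf D_{NT})}-\sqrt{\Phi_\varepsilon(c\mathsf D)}\big|\le c\,\|\mathsf D_{NT}-\mathsf D\|_{L^2}.$$

Finally, $\Phi_\varepsilon(c\mathsf D)=\int_0^\varepsilon\mathcal N(\sqrt u/c)\,du\sim\kappa c^p\varepsilon^{1-p/2}/(1-p/2)$. ∎

**Lemma B.2.** *Under Assumptions 4 and 5, $\Phi(cD)\sim2c\,\kappa_G\sqrt{NT\eta}$, where $\kappa_G=\pi^{-1}\int_0^1\sqrt{G'}$.*

*Proof.* Order the units by adoption date, so that $\mathsf D_{NT}(v,u)=\mathbf 1\{v\le G_{NT}(u)\}$. Let $\mathsf D(v,u)=\mathbf 1\{v\le G(u)\}$. The squared $L^2$ distance between them is $\int|G_{NT}-G|$. This is $o(\sqrt\varepsilon)$, because $\varepsilon\min(N,T)\to\infty$. Since also $\varepsilon\to0$, by Lemma B.1 it remains to show that $s\,\mathcal N(s)\to\kappa_G$.

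For $f\in L^2[0,1]$,

$$\|\mathsf Df\|_{L^2}^2=\int_{[0,1]}\Big(\int_w^1f\Big)^2dG(w),$$

where $dG$ has mass $G(0+)$ at zero. Take a partition into $m$ cells $I_l=[u_{l-1},u_l]$ whose endpoints include the break points of $G$. Consider the subspace of functions that integrate to zero on every cell, which has codimension $m$. There $\int_w^1f$ vanishes at all endpoints, so

$$\|\mathsf Df\|_{L^2}^2=\sum_l\int_{I_l}\Big(\int_w^{u_l}f\Big)^2G'(w)\,dw.$$

Replacing $G'$ by its infimum or supremum on each cell bounds this quadratic form by those of direct sums of scaled integration operators. The integration operator on $I_l$ has singular values $|I_l|/\{\pi(j-1/2)\}$, for $j\ge1$. By the minimax principle, restriction to a subspace of codimension $m$ changes a counting function by at most $m$. Hence

$$\frac1\pi\sum_l|I_l|\inf_{I_l}\sqrt{G'}\le\liminf_{s\to0}s\,\mathcal N(s)\le\limsup_{s\to0}s\,\mathcal N(s)\le\frac1\pi\sum_l|I_l|\sup_{I_l}\sqrt{G'}.$$

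Refining the partition completes the proof. ∎

**Lemma B.3.** *For every $p\in(0,2)$, some sequence of binary designs and penalties satisfying Assumption 4 has index $p$.*

*Proof.* Choose $\beta>0$ so that $\theta=1/p+\beta(1/p-1/2)>1$. Let $h_l$ be the smallest power of two with $h_l\ge l^\beta$, and let $m_l=h_1+\dots+h_l$. The numbers $w_l=c_0\sqrt{h_l}\,m_l^{-1/p}$ are of order $l^{-\theta}$, so we can choose $c_0$ to make them sum to one.

Place squares of side $w_l$ along the diagonal of the unit square. Fill the $l$th with the binary pattern $(\mathbf 1\mathbf 1'+\mathsf H_l)/2$, where $\mathsf H_l$ is a Hadamard matrix of order $h_l$. Set $\mathsf D=0$ elsewhere.

The Hadamard parts have singular values $c_0m_l^{-1/p}/2$ with multiplicity $h_l$. Since $m_{l+1}/m_l\to1$, their counting function is asymptotic to $(c_0/2)^ps^{-p}$. The constant parts have singular values $w_l/2$, with counting function $O(s^{-1/\theta})=o(s^{-p})$. Weyl's inequalities then give $\mathcal N(s)\sim(c_0/2)^ps^{-p}$.

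Round the averages of $\mathsf D$ over the cells of the $N\times T$ grid to the nearest integer. This yields binary designs with $\|\mathsf D_{NT}-\mathsf D\|_{L^2}\to0$ and $n_1$ of order $NT$. If $\varepsilon\to0$ slowly enough, Assumption 4 holds and Lemma B.1 applies. ∎
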